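# Eliminating Gaming in Strategic Classification: The Value of Private Causal Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who respond to a classifier often do not know how their effort propagates through the causal graph of their features. Earlier work finds that uncertainty can steer them away from the features the principal wants improved. We show that a principal who knows the edge weights can use this uncertainty to eliminate gaming, by choosing a linear classifier as a function of the weights and keeping it secret.

Our main result is a dichotomy for arbitrary acyclic graphs. Suppose that the desirable features, together with any one further feature, have vertex-disjoint paths to the observed features. Then a single policy makes every agent who wants to pass with a given confidence above one half act exactly as if her desirable effort were observed directly. This holds however cheap gaming is, and even if no desirable feature is observed. If the path condition fails, generically no such policy exists. We also characterize all effort profiles that can be induced in a given agent: an uncertain edge is worth exactly as much as observing its tail. For Gaussian bipartite graphs we give nearly matching bounds on the accuracy compatible with this first-best behavior. There, the policy also tolerates noise, partial causal knowledge, and agents who learn from data.

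## 1 Introduction

A decision-maker usually sees the consequences of effort and not the effort itself. A clinic sees cholesterol but not diet, and a college sees test scores but not learning. When these measurements can be changed directly and cheaply, an agent can reproduce the consequences of real improvement without improving. Kleinberg and Raghavan [15] showed that such substitution is the basic obstacle to incentivizing effort.

Efthymiou, Podimata, Sen and Ziani [7] added incomplete information to this picture. Their agents have Gaussian beliefs about the classifier and about the edge weights of a causal graph, and choose the cheapest effort that passes with probability $1-\delta$. Such agents avoid features whose contribution is uncertain. In the medical case study of [7], the share of desirable effort falls as uncertainty grows. That work leaves open what a principal can achieve when she designs the classifier for such agents.

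In [7], the classifier and the edge weights are independent. But a principal who designs or trains a classifier uses what she knows about the graph, so the two should be correlated. We show that this correlation can reverse the effect of uncertainty.

For example, suppose that a unit of exercise moves two biomarkers by $w_1$ and $w_2$. The patient regards these as independent draws from one Gaussian, while the clinic knows them. The clinic announces that it will score the changes in the biomarkers by
$$\frac{\Delta x_1-\Delta x_2}{w_1-w_2}.$$
Each unit of exercise raises the score by exactly one. A pill that moves a biomarker directly is as likely to hurt as to help. A patient who wants better than even odds will exercise and take no pills, whatever they cost.

This example uses a symmetry that a general graph lacks. In general, contributions are polynomials in correlated weights. Agents can also game through unobserved features, whose contributions the principal cannot set freely. We determine when the effect survives.

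**Summary of Contributions.**

*Model:* In Section 2 we keep the graphs, costs, chance constraint and linear classifiers of [7]. As in their case study, only some features are observed. Our change is to let the hidden classifier depend on the edge weights.

*Uninformed classifiers:* In Section 3 we show that, without this dependence, cheap gaming defeats every fixed policy. For public classifiers it is NP-hard to decide whether any desirable effort can be induced.

*Informed classifiers:* Section 4 contains the main dichotomy (Theorem 1). Its proof constructs a classifier whose contribution vector is any prescribed target plus exactly symmetric noise, although the prior need not have any symmetry. We then characterize the inducible effort profiles and show that nonlinear rules induce no others (Theorem 2).

*Accuracy and robustness:* Section 5 treats bipartite graphs with $n$ unobserved features, $m$ observed features and prior variance $\sigma^2$. For $n=o(m)$, the least classification error compatible with first-best behavior is $(1+o(1))\operatorname{arccot}(\sigma\sqrt m)/\pi$, whatever the prior mean (Theorem 3). For fixed costs, confidence and variance, an agent who learns from $k$ people's records spends an expected share $O(k/m)$ of her squared effort on gaming (Theorem 4).

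**Related Work.** Strategic classification was formalized in [11], and its causal side was developed in [15, 17, 22]. Kleinberg and Raghavan [15] characterize the effort that can be incentivized under complete information and show that linear mechanisms suffice. Theorem 2 is an analogue under causal uncertainty. Closest to our work is [7], which gives a sufficient condition for desirability under uncertainty in a special case and otherwise studies design numerically. The follow-up [6] studies fairness constraints on desirable effort.

Several papers consider random, hidden or partly disclosed classifiers [1, 2, 9, 13]. Ederer, Holden and Meyer [5] show that opaque contracts can reduce gaming. In these works the secret is the rule, and not the effect of effort on the measurements.

The idea of disciplining an agent with information she lacks is not ours. It appears in correlated mechanism design [3], secret contracts [20], and the study of transparency in organizations [14]. It also underlies authentication codes [10] and moving-target defenses in control [24], and disjoint paths have been used to characterize detectable attacks on control systems [19]. To our knowledge, the results below on causal strategic classification are new.

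## 2 Model

### 2.1 Features and the Causal Graph

The features form a directed acyclic graph $\mathcal G=(\mathcal F,\mathcal A)$ with edge weights $w$ and weighted adjacency matrix $A(w)$. The *contribution matrix* is $C(w)=(I-A(w))^{-1}$. Its $(i,j)$ entry is the sum, over directed paths from $i$ to $j$, of the product of the weights on the path. An effort profile $e\in\mathbb R^{\mathcal F}$ changes the features by $C(w)^\top e$ and costs
$$\mathsf{Cost}(e)=\Big(\sum_f c_f|e_f|^p\Big)^{1/p},\qquad p\ge1,\quad c_f>0.$$

Features are either desirable ($\mathcal D\ne\emptyset$) or undesirable ($\mathcal U$). A profile is *$\beta$-desirable* if $\|e_{\mathcal D}\|\ge\beta\|e\|$. Unmarked norms are Euclidean.

The principal observes a set $\mathcal O$ of $m$ features. We assume that every feature has a directed path to $\mathcal O$, since the others play no role. A single vertex counts as a path. Let $R(w)$ consist of the columns of $C(w)$ indexed by $\mathcal O$, and let $R_f(w)\in\mathbb R^{\mathcal O}$ be its row $f$. The observed effect of effort $e$ is
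$$y(e;w)=R(w)^\top e.$$

### 2.2 Principal–Agent Interaction

The agent knows the topology of $\mathcal G$ and has a prior $\Pi$ over $w$. Unless stated otherwise, $\Pi$ is a nondegenerate Gaussian on all edge weights, with arbitrary correlations.

The principal publicly commits to a *policy*, which is a possibly randomized map from $w$ to a classifier $h\in\mathbb R^{\mathcal O}$. The agent sees neither $w$ nor $h$. The policy is *uninformed* if $h$ is independent of $w$.

Call $Z=R(w)h$ the *contribution vector*. Effort $e$ raises the score by $Z^\top e$, and it *passes* if this covers the agent's shortfall $\alpha>0$. A best response solves
$$\min_e\ \mathsf{Cost}(e)\quad\text{s.t.}\quad \mathbb P[Z^\top e\ge\alpha]\ge1-\delta. \tag{1}$$
An *agent* is a tuple $(p,c,\alpha,\delta)$ with $0<\delta<1/2$.

As in [7], the shortfall $\alpha$ is a known constant and does not update beliefs. This is exact when the principal fixes the required improvement, by using the threshold $h^\top x_{\mathcal O}+\alpha$ for an agent with initial features $x$. Section 5.3 treats a common threshold and an agent who does update.

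### 2.3 The First-Best Benchmark

If the principal could observe effort, she could choose any nonzero $z$ supported on $\mathcal D$ and require $z^\top e\ge\alpha$. The agent would then solve
$$\min_e\ \mathsf{Cost}(e)\quad\text{s.t.}\quad z^\top e\ge\alpha. \tag{2}$$
Every solution of (2) is supported on $\mathcal D$, and hence is $1$-desirable.

**Definition 1.** A policy *emulates* $z$ if (1) and (2) have the same solutions for every agent.

The same policy must therefore work for all costs, shortfalls and confidence levels. We call a random vector $\zeta$ *symmetric* if $\zeta$ and $-\zeta$ have the same law.

**Observation 1.** *If $Z-z$ is symmetric and vanishes on $\mathcal D$, then the policy emulates $z$.*

*Proof.* A profile with $z^\top e<\alpha$ passes only if $(Z-z)^\top e>0$, which has probability at most $1/2$. So every profile feasible for (1) is feasible for (2). Every solution of (2) is supported on $\mathcal D$, so it passes with probability one. ∎

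## 3 The Uninformed Setting

All three information models of [7] are uninformed. In them, an agent can forge the result of honest effort by sampling it from her own prior. This is a mimicry argument of the kind used in contract theory [12].

**Proposition 1.** *Suppose that the observed features are undesirable, have no children, and share a cost multiplier $c$. Fix any prior, any uninformed policy, the agent's other parameters, and $\beta>0$. For all sufficiently small $c$, no best response is $\beta$-desirable.*

*Proof.* The feasible set does not depend on $c$, and we may assume that it contains some $e$. Let $w'$ be an independent copy of $w$, and consider applying the effort $y(e;w')$ directly to $\mathcal O$. Since $(h,w')$ has the law of $(h,w)$, this passes with probability at least $1-\delta$ on average over $w'$. Hence some fixed $u$ supported on $\mathcal O$ is feasible.

Best responses therefore cost at most $c^{1/p}\|u\|_p$, so their desirable part tends to zero with $c$. Their norm stays bounded away from zero because $\alpha>0$. ∎

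The same conclusion holds if $h$ depends on $w$ but is revealed, since the agent can then move along $h$.

Optimizing a public classifier is also intractable. The non-convexity shown in [7] suggests hardness, and we prove a strong form of it in their model with a known classifier and an uncertain graph.

**Proposition 2.** *Fix $\delta\in(0,1/2)$ and $\beta\in(0,1)$. Consider bipartite graphs, Gaussian priors, unweighted $\ell_2$ costs and constant classifiers $h\neq0$. It is NP-hard to distinguish instances in which some $h$ induces a $\beta$-desirable best response from instances in which every $h$ induces zero effort on $\mathcal D$.*

We give the reduction in Appendix A.

## 4 The Informed Setting

### 4.1 When Gaming Can Be Eliminated

Call a set $J\subseteq\mathcal F$ *linked* if there are $|J|$ vertex-disjoint directed paths from $J$ to $\mathcal O$.

**Theorem 1.**

1. *Suppose that $\mathcal D\cup\{f\}$ is linked for every $f\in\mathcal F$. Then for every prior with a density and every nonzero $z$ supported on $\mathcal D$, some policy emulates $z$. Under this policy best responses pass with probability one, and every profile with $z^\top e<\alpha$ passes with probability at most $1/2$.*
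2. *Suppose that $\mathcal D\cup\{f\}$ is not linked for some $f$. Then for almost every $z\in\mathbb R^{\mathcal D}$, every positive definite prior covariance, and almost every prior mean, no policy emulates $z$.*

The condition depends only on the topology, and it can be checked with $|\mathcal F|$ maximum-flow computations. The positive part rests on the following lemma.

**Lemma 1 (Symmetrization).** *Let $\Pi$ have a density, and let $S\subseteq\mathbb R^{\mathcal F}$ be a nonzero subspace. Suppose that for almost every $w$:*

*(i) the map $y(\cdot\,;w)$ is injective on $S$;*

*(ii) every unobserved feature has a child $j$ with $R_j(w)\notin y(S;w)$.*

*Then for every $z\in\mathbb R^{\mathcal F}$ there is a policy under which $Z-z$ is symmetric and orthogonal to $S$.*

Lemma 1 and Theorem 1 are proved in Appendices B.1 and B.2.

The policy starts from a classifier $h_0(w)$ that scores efforts in $S$ correctly. It adds a large Gaussian vector orthogonal to their observed effects $y(S;w)$. Given $w$, this noise moves $Z$ in fewer than $m$ dimensions. The uncertainty in $w$ spreads it over all of $S^\perp$, and we show that this makes $Z-z$ nearly symmetric in total variation. Repeated rejection sampling makes the symmetry exact.

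**Remark 1.** For any $\delta_0<1/2$, the rejection step can be omitted if we only need to serve agents with $\delta\le\delta_0$. Once the noise scale is fixed, the policy needs only linear algebra and the rows $R_f(w)$ for $f\in\mathcal D$.

**Remark 2.** The threshold $1/2$ is sharp. If $z$ gives weight to an unobserved feature, no policy that emulates $z$ continues to do so at any $\delta>1/2$ (Appendix B.2).

**Remark 3.** The result is not specific to chance constraints. Suppose an agent maximizes $V\cdot\mathbb P[\text{pass}]-\mathsf{Cost}(e)$, where $V$ exceeds twice the value of (2). Any profile with $z^\top e<\alpha$ gives her at most $V/2$, so she too chooses a solution of (2).

**The cardiovascular example.** The graph in [7] has four unobserved lifestyle features and four observed clinical features, with all but one of the sixteen possible edges between them. Any three lifestyle features satisfy the condition of Theorem 1. A clinic can therefore reward any combination of three habits, without observing them, and induce no direct effort on the clinical features.

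### 4.2 Which Effort Profiles Can Be Induced

We now fix one agent and allow any graph. Some edge weights may be common knowledge, with $\Pi$ a nondegenerate Gaussian on the remaining *uncertain* edges. Let $\mathcal T$ be the set of features $i$ that have an uncertain edge $(i,j)$ with $R_j$ not identically zero.

**Theorem 2.** *For every agent and every $e^\star\ne0$, the following are equivalent.*

*(a) Some policy has $e^\star$ as a best response.*

*(b) Some acceptance rule has $e^\star$ as a best response, where the probability of acceptance may be any measurable function of $w$ and $y(e;w)$.*

*(c) Under complete information, $e^\star$ is a best response to a linear classifier that uses the features $\mathcal O\cup\mathcal T$.*

*Whether (c) holds does not depend on the values given to the uncertain weights.*

Appendix B.3 contains the proof. Thus an uncertain edge is worth exactly as much as observing its tail. If all edges are uncertain, then $\mathcal O\cup\mathcal T=\mathcal F$ and every nonzero profile can be induced.

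The policy in this proof is tailored to $\delta$, and it may deter a deviation by only a small margin. Both drawbacks disappear when the graph has no bottleneck.

**Corollary 1.** *Suppose that all edges are uncertain, and that no feature with a parent lies on every path from the support of $e^\star\neq0$ to $\mathcal O$. Then for every cost function and shortfall there is a policy under which $e^\star$ passes with probability one and every cheaper profile passes with probability at most $1/2$.*

See Appendix B.4 for the proof. For example, two biomarkers that respond to each of $n$ habits suffice to induce any prescribed regimen over all $n$ habits. Under complete information and $p>1$, they give only a one-parameter family of effort directions.

## 5 Accuracy and Robustness

A classifier must also predict well, and it must cope with noise and with agents who learn. We study these requirements on bipartite graphs.

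There is a set $\mathcal H\supseteq\mathcal D$ of $n$ unobserved features. Each is a parent of all $m\ge2n+2$ observed features. The matrix of edge weights is
$$W=M+\sigma\Gamma\in\mathbb R^{n\times m},$$
where $M$ is the prior mean, $\sigma>0$, and $\Gamma$ has independent standard Gaussian entries.

In the population, $x_{\mathcal H}\sim\mathcal N(0,I)$ and $x_{\mathcal O}=W^\top x_{\mathcal H}+\varepsilon$, with independent $\varepsilon\sim\mathcal N(0,I)$. Fix a unit vector $z\in\mathbb R^{\mathcal H}$ supported on $\mathcal D$, padded with zeros when needed. A person is qualified if $z^\top x_{\mathcal H}\ge0$. Let $\operatorname{err}(h)$ be the probability, given $W$ and $h$, that $h^\top x_{\mathcal O}$ and $z^\top x_{\mathcal H}$ have different signs.

Let $P$ be the orthogonal projection onto $\ker M$. With $+$ denoting the pseudoinverse, define
$$h^\circ=(\sigma\Gamma P)^{+}z. \tag{3}$$
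This classifier discards the directions in which agents expect effort to show. It estimates qualification by least squares from what remains.

### 5.1 The Price in Accuracy

**Theorem 3.** *Policy (3) emulates $z$ and satisfies*
$$\mathbb E\operatorname{err}(h^\circ)\le\frac1\pi\operatorname{arccot}\big(\sigma\sqrt{m-2n-1}\big).$$
*Every policy that emulates $z$ satisfies*
$$\mathbb E\operatorname{err}(h)\ge\frac1\pi\operatorname{arccot}\big(\sigma\sqrt m\big).$$

We prove this in Appendix C.1. Neither bound depends on $M$. For comparison, when $n=1$ the best unconstrained error is $\operatorname{arccot}(\|W\|)/\pi$, and $\mathbb E\|W\|^2=\|M\|^2+\sigma^2m$. Eliminating gaming costs the principal the part of the signal that agents know, and almost nothing more. Her error tends to zero when $\sigma^2(m-2n-1)\to\infty$.

### 5.2 Partial Knowledge and Measurement Noise

**Proposition 3.** *Suppose instead that $W=M+\sigma\Gamma+\sigma'\Gamma'$, where $\Gamma'$ is an independent copy of $\Gamma$ that nobody observes. Suppose also that the change in the observed features is measured with independent $\mathcal N(0,\nu^2I)$ noise. Under policy (3), every best response of every agent is $1$-desirable. A best response exists whenever*
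$$\delta>\frac{\sigma'^2}{2\sigma^2(m-2n-1)}.$$

The argument is in Appendix C.2. With many observed features, the principal needs to resolve only a fraction of order $1/(\delta m)$ of the agents' prior variance.

### 5.3 Agents Who Learn from Data

Return to $W=M+\sigma\Gamma$, and let the principal accept anyone with $h^{\circ\top}x_{\mathcal O}\ge0$. An agent sees $k$ independent population records $(x_{\mathcal H},x_{\mathcal O},h^{\circ\top}x_{\mathcal O})$, one of which is her own. If she is rejected, she solves (1) under her posterior, with $\alpha$ equal to minus her score. Her *gaming share* is $\|e_{\mathcal U}\|^2/\|e\|^2$. We set it to zero if she is already accepted.

**Theorem 4.** *Let $\mathsf{Cost}(e)^2=\|e_{\mathcal H}\|^2+c\|e_{\mathcal O}\|^2$ with $0<c\le1$, and let $k\le m-n$. The expected gaming share is at most*
$$\frac{4}{c^2(1-2\delta)}\cdot\frac{k}{m-n}\cdot\Big(1+\frac1{\sigma^2(m-2n-1)}\Big).$$

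Appendix C.3 gives the proof. With $k\ge m$ records, an agent can solve for any linear classifier exactly. Up to constants, policy (3) therefore withstands as many records as a secret linear classifier can.

## 6 Discussion

Whether causal uncertainty helps or harms the principal depends on who holds the missing information. If the classifier is independent of the graph, agents can forge improvement. If it depends on the graph and stays hidden, a condition on disjoint paths decides whether the principal can obtain first-best effort from all agents at once.

These results have limits. They require commitment and secrecy, and the classifiers may have negative weights. The general policy of Lemma 1 can have large weights, and we do not claim that its exact rejection probabilities are efficiently computable. Our accuracy and noise guarantees cover only the bipartite model. An agent who learns the exact effect of someone else's successful effort may also be able to copy it, which is stronger information than the population records of Theorem 4.

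Two natural questions remain. One is the optimal accuracy on a general graph. The other is how quickly the principal must acquire new causal knowledge when agents share the outcomes of their efforts.

## Appendix A: Proofs for the Uninformed Setting

### Proof of Proposition 2

We reduce from Clique, using a continuous encoding in the spirit of [18]. Take an undirected graph on $[n]$ and an integer $2\le k\le n$. For $a,h\in\mathbb R^n$ put
$$q(a,h)=\sum_{i<j}(a_ih_j-a_jh_i)^2+\sum_{i\ne j\text{ nonadjacent}}a_i^2h_j^2,$$
where the second sum is over ordered pairs. Let $\kappa=\Phi^{-1}(1-\delta)>0$, where $\Phi$ is the standard normal distribution function. Choose a rational $s$ with $\kappa s\in[k-\frac12,k-\frac14]$ and an integer $K\ge4\beta/\sqrt{1-\beta^2}$. Let $L=300n^5$.

The causal graph is complete bipartite, from $n$ unobserved desirable features to $n$ observed undesirable ones. Its weight matrix $W$ has all means equal to $K$, and
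$$\operatorname{Var}(a^\top Wh)=K^2s^2\big(\|a\|^2\|h\|^2+L^2q(a,h)\big).$$
This is a sum of squares of bilinear forms that includes every $a_ih_j$. Using one independent Gaussian for each form realizes it by a nondegenerate prior of polynomial size.

Rescaling $h$ only rescales the best response, so let $\|h\|=1$. Write $e=(a,u)$ for the desirable and undesirable parts. The constraint in (1) is $h^\top u+\psi(a)\ge\alpha$, where
$$\psi(a)=K\Big[(\mathbf 1^\top a)(\mathbf 1^\top h)-\kappa s\sqrt{\|a\|^2+L^2q(a,h)}\Big].$$
Let $\rho=\max_{\|a\|=1}\psi(a)$. Since $\psi$ is positively homogeneous, a best response has $\|a\|=\max(\rho,0)\|u\|$.

If there is a $k$-clique, take both $a$ and $h$ to be its normalized indicator. Then $\rho\ge K/4$, so the best response to $h$ is $\beta$-desirable.

Now suppose there is no $k$-clique, but $\psi(a)>0$ for some unit vectors $a,h$. Then $q(a,h)\le\eta^2$ with $\eta=n/L$. The first sum in $q$ equals $1-(a^\top h)^2$, so $h$ is within $2\eta$ of $a$ or $-a$. Hence $|h_ih_j|\le3\eta$ for nonadjacent $i\ne j$, and the indices with $|h_i|>\sqrt{3\eta}$ form a clique. It follows that
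$$\|h\|_1\le\sqrt{k-1}+n\sqrt{3\eta}=\sqrt{k-1}+\frac1{10n}.$$
The same bound holds for $a$. Thus $(\mathbf 1^\top a)(\mathbf 1^\top h)<k-\frac12$, which contradicts $\psi(a)>0$. So $\rho\le0$ for every $h$. ∎

## Appendix B: Proofs for the Informed Setting

### B.1 Proof of Lemma 1

Let the columns of $B$ be a basis of $S$, and put $Y(w)=R(w)^\top B$. By (i), $Y$ has full column rank on an open set $\Omega$ of full measure. On $\Omega$ define the smooth maps
$$h_0=Y(Y^\top Y)^{-1}B^\top z,\qquad Q=I-Y(Y^\top Y)^{-1}Y^\top.$$
Then $B^\top Rh_0=B^\top z$ and $B^\top RQ=0$. Therefore
$$\Psi_t(w,g)=R(w)Q(w)g+t\big(R(w)h_0(w)-z\big)$$
maps $\Omega\times\mathbb R^m$ into $S^\perp$. For $t>0$, the classifier
$$h=h_0(w)+t^{-1}Q(w)g \tag{4}$$
has $Z-z=\Psi_t(w,g)/t$. If $S^\perp=\{0\}$ we are done, so assume otherwise.

*Step 1: the derivative of $\Psi_0$ maps onto $S^\perp$ almost everywhere.*

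Consider the map $\Theta(w,v)=R(w)v$ into $\mathbb R^{\mathcal F}$. Differentiating $C=(I-A)^{-1}$ gives
$$\frac{\partial\Theta}{\partial v_o}=C_{\cdot o}\quad(o\in\mathcal O),\qquad \frac{\partial\Theta}{\partial w_{ij}}=(R_j^\top v)\,C_{\cdot i}.$$
Put $v=Q(w)g$. By (ii), each unobserved $i$ has a child $j$ with $QR_j\ne0$, and so $R_j^\top v\ne0$ for almost every $g$. For almost every $(w,g)$, the partial derivatives thus span all columns of the invertible matrix $C$. Hence $\Theta$ is a submersion at $(w,v)$.

Given $\eta\in S^\perp$, there is therefore a smooth curve $(w_s,v_s)$ through $(w,v)$ with $\Theta(w_s,v_s)=\Theta(w,v)+s\eta$. This vector lies in $S^\perp$, so $Y(w_s)^\top v_s=0$ and $Q(w_s)v_s=v_s$. Set $g_s=v_s+(I-Q(w_s))g$. Then $g_0=g$ and $\Psi_0(w_s,g_s)=\Psi_0(w,g)+s\eta$, as required.

*Step 2: for every finite measure with a density $f$ on $\Omega\times\mathbb R^m$, its image under $\Psi_t$ converges in total variation to its image under $\Psi_0$ as $t\to0$.*

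This is an instance of a known principle for images of measures [4]. We include the argument.

The regular points of $\Psi_0$ form an open set of full measure, and taking images does not increase total variation. By approximation in $L^1$ and a partition of unity, we may assume that $f$ is continuous and compactly supported in a small ball around a regular point.

Choose a linear map $\Lambda$ such that $(D\Psi_0,\Lambda)$ is invertible at the center. For a small enough ball and small $t$, the maps $F_t=(\Psi_t,\Lambda)$ are diffeomorphisms of the ball onto their images. The image measure under $F_t$ has density $(f/|\det DF_t|)\circ F_t^{-1}$. By the implicit function theorem, these densities converge pointwise on the image of $F_0$. They all have the same integral, so Scheffé's lemma gives convergence in $L^1$. Projecting onto the first component proves the claim.

*Step 3: exact symmetry.*

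Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. For a measure $\mu$, write $\mu^-$ for its reflection through the origin. Let $\|\cdot\|_1$ denote the total variation norm. The policy proceeds in rounds. Let $\Pi_k$ be the sub-probability law of $w$ on the event that round $k$ is reached, so $\Pi_1=\Pi$. Each $\Pi_k\le\Pi$ has a density. Call its mass $a_k$, and suppose $a_k>0$.

Let $\mu_t$ be the image of $\Pi_k\otimes\gamma$ under $\Psi_t$. The measure $\mu_0$ is symmetric because $\Psi_0$ is odd in $g$. By Step 2, we can choose $t=t_k>0$ with $\|\mu_t-\mu_0\|_1\le a_k/2$. The minimum $\bar\mu_k=\mu_t\wedge\mu_t^-$ is symmetric and has mass
$$a_k-\tfrac12\|\mu_t-\mu_t^-\|_1\ge a_k/2.$$

In round $k$, draw a fresh $g\sim\gamma$. Output (4) with probability $\frac{d\bar\mu_k}{d\mu_t}(\Psi_t(w,g))$, and otherwise go to the next round.

Since $a_{k+1}\le a_k/2$, the procedure stops almost surely. Round $k$ contributes the measure $\bar\mu_k$, dilated by $1/t_k$, to the law of $Z-z$. This law is thus a sum of symmetric measures on $S^\perp$. ∎

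Steps 1 and 2 alone show that (4) satisfies $\sup_e\mathbb P[(Z-z)^\top e>0]\le\frac12+o(1)$ as $t\to0$. With the argument of Observation 1, this proves Remark 1.

### B.2 Proof of Theorem 1

We use the following consequence of the Lindström–Gessel–Viennot lemma [16, 8]; see also [23]. The rows $(R_f(w))_{f\in J}$ are linearly independent for almost every $w$ if $J$ is linked. Otherwise they are dependent for every $w$.

**Part 1.** We apply Lemma 1 with $S=\mathbb R^{\mathcal D}$, so that $y(S;w)$ is the span of the rows indexed by $\mathcal D$. Condition (i) holds because $\mathcal D$ is linked.

For an unobserved feature $i$ we have $R_i=\sum_jw_{ij}R_j$, where the sum is over the children of $i$. If all these children were in $\mathcal D$, the rows indexed by $\mathcal D\cup\{i\}$ would be dependent. So $i$ has a child $j\notin\mathcal D$. Since $\mathcal D\cup\{j\}$ is linked, condition (ii) holds. Lemma 1 and the proof of Observation 1 now give Part 1.

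For the converse we first record what emulation implies.

**Lemma 2.** *Suppose that a policy emulates $z$. Let $J$ be the support of $z$, and let $\mathcal E$ be the event $Z_J=z_J$. Then $Z_i/z_i\ge1$ almost surely for every $i\in J$. Moreover, every $u$ that vanishes on $J$ satisfies*
$$\mathbb P\big[\mathcal E^c\cup\{Z^\top u>0\}\big]\le\tfrac12. \tag{5}$$

*Proof.* Take $\alpha=p=1$, with $c_i=|z_i|$ on $J$ and $c_f=\epsilon$ elsewhere. Program (2) has value $1$. For $i\in J$, putting effort $1/z_i$ on $i$ alone solves (2). This profile must be feasible for every $\delta\in(0,1/2)$, which gives the first claim.

Let $e^\star$ be the average of these profiles. Then $Z^\top e^\star\ge1$, with equality exactly on $\mathcal E$. For $0<t<1$, the profile $e_t=(1-t^2)e^\star+tu$ costs less than $1$ when $\epsilon$ is small. It must then be infeasible for every $\delta<1/2$, so it passes with probability at most $1/2$. On the event in (5), $e_t$ passes for all sufficiently small $t$. Fatou's lemma gives (5). ∎

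**Part 2.** We may assume that $z$ has support exactly $\mathcal D$. Suppose that a policy emulates $z$. Taking $u=0$ in (5) gives $\mathbb P[\mathcal E]\ge1/2$.

*Case 1: $\mathcal D$ is not linked.* The submatrix $R_{\mathcal D}(w)$ has rank less than $|\mathcal D|$ for every $w$. On $\mathcal E$, its range contains $z_{\mathcal D}$. By Fubini's theorem, for almost every $z$ this happens only on a null set of $w$, a contradiction.

*Case 2: $\mathcal D$ is linked but $\mathcal D\cup\{f\}$ is not.* For almost every $w$ we have $R_f=\sum_{i\in\mathcal D}\lambda_i(w)R_i$, with rational functions $\lambda_i$. They are not all zero, because $f$ has a path to $\mathcal O$. So for $z$ outside a proper subspace, $r(w)=\sum_i\lambda_i(w)z_i$ is nonzero almost everywhere.

On $\mathcal E$ we have $Z_f=r(w)$. Apply (5) with $u$ equal to plus and minus the unit vector at $f$. This gives $\mathbb P[r>0]\le\frac12$ and $\mathbb P[r<0]\le\frac12$, so $\mathbb P[r>0]=\frac12$.

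For a fixed covariance, $\mathbb P[r>0]$ is a real-analytic function of the prior mean, being the Gaussian convolution of an indicator. It is not identically $1/2$, because Gaussian convolution is injective on $L^\infty$. It therefore equals $1/2$ only on a null set of means. ∎

**Proof of Remark 2.** Let $i$ be unobserved with $z_i\ne0$. We always have $Z_i=\sum_jw_{ij}Z_j$, whereas $z_i=\sum_jw_{ij}z_j$ has probability zero. So $Z\ne z$ almost surely. For almost every $u$ vanishing on $J$, it follows that $Z^\top u\ne0$ almost surely on $\mathcal E$. For one of $\pm u$, the event in (5) then has probability at least $1/2$. For any $\delta>1/2$, the profile $e_t$ from Lemma 2 is feasible when $t$ is small, and it is cheaper than the value of (2) when $\epsilon$ is small. ∎

### B.3 Proof of Theorem 2

Let $N=\{e: y(e;w)=0\text{ for all }w\}$, where $w$ ranges over values of the uncertain weights. We first show that, for every fixed $w$,
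$$N^\perp=\operatorname{span}\{C(w)_{\cdot i}: i\in\mathcal O\cup\mathcal T\}. \tag{6}$$
Write $\Delta(w)=C(w)^\top e$. The identity $C(w')-C(w)=C(w)\big(A(w')-A(w)\big)C(w')$ gives
$$y(e;w')-y(e;w)=\sum_{(i,j)\text{ uncertain}}(w'_{ij}-w_{ij})\,\Delta_i(w)\,R_j(w').$$
If $\Delta(w)$ vanishes on $\mathcal O\cup\mathcal T$, this shows that $e\in N$. Conversely, let $e\in N$. Then $\Delta$ vanishes on $\mathcal O$, and each derivative $\partial y/\partial w_{ij}=\Delta_iR_j$ vanishes identically. Both factors are polynomial, so $\Delta_i\equiv0$ for $i\in\mathcal T$. This proves (6).

By (6), statement (c) says that $e^\star$ solves (2) for some $z\in N^\perp$, not necessarily supported on $\mathcal D$. This does not depend on $w$.

*(a) implies (b).* A policy defines an acceptance rule.

*(b) implies (c).* All profiles in $e^\star+N$ are accepted with the same probability. So $e^\star$ minimizes the norm $\mathsf{Cost}$ on this affine space. By the Hahn–Banach theorem, there is $z\in N^\perp$ with
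$$z^\top e^\star=\alpha,\qquad z^\top e\le\alpha\,\frac{\mathsf{Cost}(e)}{\mathsf{Cost}(e^\star)}\quad\text{for all }e. \tag{7}$$
Thus $e^\star$ solves (2).

*(c) implies (a).* Let $e^\star$ solve (2) with $z\in N^\perp$. Then $z^\top e^\star=\alpha$, so $e^\star\notin N$, and $y^\star=y(e^\star;w)$ is nonzero almost surely. With probability $\delta$, use $h=0$. Otherwise use
$$h=\alpha y^\star/\|y^\star\|^2+v,$$
where $v$ is standard Gaussian on the orthogonal complement of $y^\star$. The profile $e^\star$ passes with probability $1-\delta$.

Any feasible $e$ must pass almost surely in the second branch. Since $v$ is Gaussian, this forces $y(e;w)=r(w)y^\star$ with $r(w)\ge1$ for almost every $w$.

Take a coordinate in which $y^\star$ is not identically zero. It expresses $r$ as a ratio of two polynomials, each affine in every single weight, because a path uses each edge at most once. On almost every line parallel to a coordinate axis, $r$ is therefore a linear fractional function that is bounded below. Such a function is constant. All partial derivatives of the rational function $r$ vanish, so $r$ is a constant.

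Hence $e-re^\star\in N$ and $z^\top e=r\alpha\ge\alpha$. It follows that $\mathsf{Cost}(e)\ge\mathsf{Cost}(e^\star)$. ∎

### B.4 Proof of Corollary 1

Choose $z$ satisfying (7). It suffices to apply Lemma 1 with $S=\operatorname{span}(e^\star)$, since every cheaper profile has $z^\top e<\alpha$. Condition (i) holds because $N=\{0\}$ by (6).

For (ii), let $j$ be any feature with a parent. Add a source $s$ with edges to the support of $e^\star$. Suppose that one vertex meets every path from $\{s,j\}$ to $\mathcal O$. It is $j$ or a descendant of $j$, so it has a parent in $\mathcal G$. It also meets every path from the support to $\mathcal O$, contrary to the hypothesis.

By Menger's theorem, there are therefore disjoint paths from some $f$ in the support to some $o\in\mathcal O$, and from $j$ to some $o'\in\mathcal O$. Shorten the first so that $f$ is its only vertex in the support. Give weight $1$ to the edges of both paths and weight $0$ to all others. Then $y(e^\star;w)_o=e^\star_f\ne0$, while $R_{jo}=0$ and $R_{jo'}=1$. A $2\times2$ minor of $(y(e^\star;w),R_j(w))$ is thus a nonzero polynomial, which gives (ii). ∎

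## Appendix C: Proofs for Accuracy and Robustness

### C.1 Proof of Theorem 3

In the bipartite model, $Z=(Wh,h)$. The score and the qualification are the inner products of the standard Gaussian vector $(x_{\mathcal H},\varepsilon)$ with $Z$ and with $(z,0)$. So $\pi\operatorname{err}(h)$ is the angle between these two vectors.

*Upper bound.* Let $m'=\operatorname{rank}P\ge m-n$. Almost surely $WP=\sigma\Gamma P$ has rank $n$. Since $h^\circ$ lies in the range of $P$, we get $Wh^\circ=z$. Thus $Z-z=(0,h^\circ)$. This vector is odd in $\Gamma$ and hence symmetric, so Observation 1 applies.

The matrix $\Gamma P\Gamma^\top$ is Wishart with $m'$ degrees of freedom, and its inverse has mean $I/(m'-n-1)$. Therefore
$$\mathbb E\|h^\circ\|^2=\sigma^{-2}\,\mathbb E\big[z^\top(\Gamma P\Gamma^\top)^{-1}z\big]\le\frac1{\sigma^2(m-2n-1)}. \tag{8}$$
The angle equals $\arctan\|h^\circ\|$, and Jensen's inequality gives the bound.

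*Lower bound.* Suppose that a policy emulates $z$. By Lemma 2, $z^\top Wh\ge1$ almost surely, so $h\neq0$. The lemma also gives $\mathbb P[h^\top u>0]\le1/2$ for every $u\in\mathbb R^m$.

This halfspace condition forces $\theta=h/\|h\|$ to have mean zero (compare [21]). Indeed, for almost every $u$ we have $h^\top u\ne0$ almost surely, and so $\mathbb E\operatorname{sign}(h^\top u)=0$. Multiplying by $u$ and integrating over a standard Gaussian $u$ gives $\sqrt{2/\pi}\,\mathbb E\theta=0$.

Put $a=z^\top W\theta>0$. Then
$$\mathbb Ea=z^\top M\,\mathbb E\theta+\sigma\,\mathbb E[z^\top\Gamma\theta]\le\sigma\,\mathbb E\|\Gamma^\top z\|\le\sigma\sqrt m.$$
The component of $Z$ orthogonal to $(z,0)$ has norm at least $\|h\|$, so the angle is at least $\operatorname{arccot}a$. Since $\operatorname{arccot}$ is convex and decreasing on $(0,\infty)$, the expected angle is at least $\operatorname{arccot}(\sigma\sqrt m)$. ∎

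### C.2 Proof of Proposition 3

Given $\Gamma$, the change in score minus $\alpha$ has the law of $b+x+sg$. Here $g$ is standard Gaussian and
$$b=z^\top e_{\mathcal H}-\alpha,\qquad x=h^{\circ\top}e_{\mathcal O},\qquad s^2=\|h^\circ\|^2\big(\sigma'^2\|e_{\mathcal H}\|^2+\nu^2\big).$$
The pairs $(x,s)$ and $(-x,s)$ have the same law. In particular, a feasible profile has $b\ge0$.

For $a\ge0$, the function $t\mapsto\Phi(a+t)+\Phi(a-t)$ is maximized at $t=0$. Hence
$$\mathbb P[b+x+sg\ge0]\le\mathbb P[b+sg\ge0].$$
The right side does not fall when $s$ is reduced. Deleting all effort outside $\mathcal D$ preserves $b$, sets $x$ to zero and does not increase $s$. It therefore preserves feasibility, and it strictly lowers the cost unless the profile was already supported on $\mathcal D$.

For existence, take $e=tz$ with $t>\alpha$. By symmetry and Chebyshev's inequality, it fails with probability at most
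$$\frac{\mathbb E\|h^\circ\|^2\,(\sigma'^2t^2+\nu^2)}{2(t-\alpha)^2}.$$
By (8), this is below $\delta$ for large $t$. The feasible set is closed, so the minimum cost is attained. ∎

### C.3 Proof of Theorem 4

Let $L\subseteq\mathbb R^m$ be the span of the rows of $M$ and the $k$ recorded vectors $x_{\mathcal O}$. Write $h^\circ=h_\parallel+h_\perp$ for the components in $L$ and $L^\perp$.

*Step 1: symmetry under the posterior.* Let $J$ be the reflection that fixes $L$ and negates $L^\perp$. Given the recorded features, the columns of $W$ are independent Gaussians with a common covariance. The rows of their mean matrix lie in $L$. So $W\mapsto WJ$ preserves this conditional law.

Since $J$ commutes with $P$, this map sends $h^\circ=(WP)^+z$ to $Jh^\circ$. It therefore leaves the recorded scores unchanged. Hence, given the full records, $(h_\parallel,h_\perp)$ and $(h_\parallel,-h_\perp)$ have the same law.

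*Step 2: the best response.* Effort $e$ changes the score by $z^\top e_{\mathcal H}+h_\parallel^\top e_{\mathcal O}+h_\perp^\top e_{\mathcal O}$. Whenever the first two terms sum to less than $\alpha$, Step 1 shows that $e$ fails with conditional probability at least $1/2$. So a feasible $e$ satisfies $z^\top e_{\mathcal H}+\|h_\parallel\|\|e_{\mathcal O}\|\ge\alpha$ with posterior probability at least $1-2\delta$. By Markov's inequality,
$$\alpha-z^\top e_{\mathcal H}\le\rho\|e_{\mathcal O}\|,\qquad\text{where}\quad \rho^2=\frac{\mathbb E[\|h_\parallel\|^2\mid\text{records}]}{1-2\delta}.$$

The profile $\alpha z$ passes with probability one and costs $\alpha$. A best response $e$ therefore satisfies
$$c\|e-\alpha z\|^2\le\mathsf{Cost}(e)^2-2\alpha z^\top e_{\mathcal H}+\alpha^2\le2\alpha(\alpha-z^\top e_{\mathcal H})\le2\alpha\rho\|e-\alpha z\|.$$
Thus $\|e-\alpha z\|\le2\alpha\rho/c$, and the sine of the angle between $e$ and $z$ is at most $2\rho/c$. Since $z$ is supported on $\mathcal D$, the gaming share is at most $4\rho^2/c^2$.

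*Step 3: the size of $h_\parallel$.* Work in the range of $P$, which has dimension $m'\ge k$. Let $X$ have the recorded vectors $Px_{\mathcal O}$ as its columns. Then $h_\parallel$ is the projection of $h^\circ$ onto the column space of $X$.

Given $W$, we can write $X=\Sigma^{1/2}\Xi$, where $\Sigma=I+PW^\top WP\succeq I$ and $\Xi$ is an $m'\times k$ standard Gaussian matrix. Put $b=\Sigma^{1/2}h^\circ$, so that $\|b\|^2=1+\|h^\circ\|^2$. Since $X^\top X\succeq\Xi^\top\Xi$,
$$\|h_\parallel\|^2=b^\top\Xi(X^\top X)^{-1}\Xi^\top b\le b^\top\Xi(\Xi^\top\Xi)^{-1}\Xi^\top b.$$
The last matrix is the projection onto a uniformly random $k$-dimensional subspace. Hence
$$\mathbb E\|h_\parallel\|^2\le\frac{k}{m-n}\big(1+\mathbb E\|h^\circ\|^2\big).$$
Combining this with Step 2 and (8) proves the theorem. ∎
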